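\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[letterpaper,margin=1.0in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\inner}[2]{\left\langle #1, #2 \right\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cZ}{\mathcal{Z}}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{Averaged Best Responses: A Short Complexity Proof\\ for Bilinear Saddle Point Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xie, Han and Zhang showed that $\min_x \max_y g(x) + \inner{x}{Ay} - h(y)$, with $g$ and $h$ smooth and strongly convex, can be solved to accuracy $\eps$ with
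$\tilde\cO\big(\big(\norm{A}/\sqrt{\mu_x\mu_y} + \sqrt[4]{\kappa_x\kappa_y(\kappa_x+\kappa_y)}\big)\log(1/\eps)\big)$
gradients and matrix-vector products. We give a short, self-contained proof of this bound and of the optimal bound found later, in which $\sqrt{\kappa_x+\kappa_y}$ replaces the fourth root. The algorithm consists of three averages with a common weight. We measure progress by the duality gap, with best responses taken in a quadratic lower model of $g$ and $h$. This gap contracts at every step, by one identity and one tangent plane estimate.
\end{abstract}

\section{Introduction}
The subject of this paper is the bilinear saddle point problem
\begin{align}\label{prob}
    \min_{x\in\R^{d_x}} \max_{y\in\R^{d_y}} f(x,y) \triangleq g(x) + \inner{x}{Ay} - h(y),
\end{align}
whose instances include regularized risk minimization \cite{zhangxiao} and policy evaluation \cite{du2017}. The functions $g$ and $h$ have smoothness constants $L_x, L_y$, strong convexity constants $\mu_x,\mu_y>0$, and condition numbers $\kappa_x = L_x/\mu_x$, $\kappa_y = L_y/\mu_y$. They can be accessed only through their gradients.

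The main theorem of Xie, Han and Zhang \cite[Theorem 9]{xie} bounds the number of queries needed to find an $\eps$-saddle point by
\begin{align}\label{eq:target}
    \tilde\cO\left(\left(\frac{\norm{A}}{\sqrt{\mu_x\mu_y}} + \sqrt[4]{\kappa_x\kappa_y(\kappa_x+\kappa_y)}\right)\log\frac1\eps\right).
\end{align}
It is stated under the normalization $L_x=L_y$, and $\tilde\cO$ hides logarithms of $\kappa_x$, $\kappa_y$ and $\norm{A}/\sqrt{\mu_x\mu_y}$. Their method, Catalyst-DIPPA, has three levels: a Catalyst loop, an inexact splitting loop, and two accelerated inner solvers. Single-loop methods have since reduced the fourth root to $\sqrt{\kappa_x+\kappa_y}$ \cite{kovalev,lpd,jst}, which is optimal \cite{ibrahim,zhanglower}.

Here we give a simpler proof of the optimal bound, and hence of \eqref{eq:target}. Like those later works, we establish the query bound with a different algorithm, and we make no statement about the iterates of Catalyst-DIPPA. The idea is to minimize the duality gap. Evaluating the gap requires the best responses of both players, which are expensive. If $g$ and $h$ are replaced by quadratic lower models when these responses are computed, the responses become explicit and the gap can only increase. We compare two consecutive values of this \emph{model gap} at a single test point. The bilinear terms then cancel exactly, and a tangent plane bounds what is left.

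Section \ref{sec:prelim} fixes the setting, and Section \ref{sec:related} compares our argument with earlier ones. Section \ref{sec:components} defines the model gap. Section \ref{sec:main} contains the algorithm and its complete analysis, and Section \ref{sec:conclusion} concludes. The Appendix treats constraints and is not needed for \eqref{eq:target}.

\section{Preliminaries}\label{sec:prelim}
We write $\norm{\cdot}$ for the Euclidean norm of a vector and the spectral norm of a matrix. A function is $L$-smooth when its gradient is $L$-Lipschitz. An $L$-smooth, $\mu$-strongly convex function $\varphi$ satisfies, for all $u,w$,
\begin{align}\label{eq:basic}
    \frac{\mu}{2}\norm{u-w}^2 \le \varphi(u) - \varphi(w) - \inner{\nabla\varphi(w)}{u-w} \le \frac{L}{2}\norm{u-w}^2 .
\end{align}
The left inequality is the definition of strong convexity. The right one follows by integrating the gradient from $w$ to $u$.

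Since $f$ is strongly convex in $x$ and strongly concave in $y$, it has a unique saddle point $(x^*,y^*)$, and
\begin{align}\label{eq:kkt}
    \nabla g(x^*) + Ay^* = 0, \qquad \nabla h(y^*) - A^\top x^* = 0 .
\end{align}
Accuracy and cost are measured as in \cite{xie}.

\begin{definition}
An $\eps$-saddle point is a pair $(x,y)$ with $\norm{x-x^*} + \norm{y-y^*} \le \eps$.
\end{definition}

One query at $(x,y)$ reveals
\begin{align}\label{eq:oracle}
    \mathcal{H}_f(x,y) = \{\nabla g(x),\ \nabla h(y),\ Ay,\ A^\top x\}.
\end{align}
Each block of a new point must be a linear combination of the same block of earlier points and answers.

\section{Related Work}\label{sec:related}
When proximal operators of $g$ and $h$ are available, Problem \eqref{prob} is solved at the optimal rate by the method of Chambolle and Pock \cite{cp}. For Oracle \eqref{eq:oracle}, the nested methods of \cite{lin,wang,xie} came close to the lower bound of \cite{ibrahim,zhanglower}. It was attained by Kovalev, Gasnikov and Richt\'arik \cite{kovalev}, by Thekumparampil, He and Oh \cite{lpd}, and by Jin, Sidford and Tian \cite{jst}.

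Table \ref{table} lists the main proofs of the optimal bound. Those in \cite{lpd,jst} pass to a larger saddle point problem involving convex conjugates and analyze a Bregman method on it. Du et al.\ \cite{ageg} and Li et al.\ \cite{agog} combine the analysis of Nesterov's method with that of an extragradient or optimistic method, in the line of \cite{clo}. Lee, Ryu and Yun \cite{nod} use a potential with five terms. Several of these papers also allow noise or nonlinear coupling, which we do not treat.

The shortest earlier proofs that we know are those of Chen and Wei \cite{agss,aorhb}. They prove a decay inequality for the energy of a flow and add cross terms to the energy to absorb the discretization error. They then show that the corrected energy and the remainder have the right signs, and compare the corrected energy with the original one. Our potential needs no correction, so these last steps disappear. We also need no lifting, three-point identity or restart, and the saddle point does not appear in the contraction proof.

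\begin{table}[t]
\caption{Proofs of query bounds for Problem \eqref{prob}, with $\kappa=\max\{\kappa_x,\kappa_y\}$ and $\lambda=\norm{A}/\sqrt{\mu_x\mu_y}$. Logarithms are left out.}
\label{table}
\begin{center}
\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|l|}
\hline
References & Queries & Main devices \\ \hline
\cite{xie} & $\lambda+\sqrt[4]{\kappa_x\kappa_y(\kappa_x+\kappa_y)}$ & Catalyst, inexact splitting, two inner solvers \\ \hline
\cite{lpd,jst} & $\lambda+\sqrt\kappa$ & Lifting by conjugates, Bregman steps \\ \hline
\cite{ageg,agog} & $\lambda+\sqrt\kappa$ & Nesterov and extragradient-type analyses combined \\ \hline
\cite{kovalev,agss,aorhb} & $\lambda+\sqrt\kappa$ & Potential with indefinite cross terms \\ \hline
\cite{nod} & $\lambda+\sqrt\kappa$ & Five-term potential over three iterations \\ \hline
Theorem \ref{thm:main} & $\lambda+\sqrt\kappa$ & One completed square, one tangent plane \\ \hline
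\end{tabular}
\end{center}
\end{table}

Our ingredients have known sources. Averaged quadratic lower models come from Nesterov's estimate sequences \cite{nesterov}; see also \cite{dfr}. Tracking the distance between an upper and a lower bound is the principle of the excessive gap \cite{excessive} and approximate duality gap \cite{adgt} techniques. Estimate \eqref{eq:tangent} below is the usual one for the accelerated schemes of \cite{at,tseng}. Closest to our algorithm is the three-average method of Burns and Liang \cite{burns}, which gives accelerated accuracy certificates for convex minimization. We claim nothing new when $A=0$. Evaluating the coupling again at a trial point is Korpelevich's idea \cite{korpelevich}, and Hofbauer and Sorin \cite{hs} use the duality gap as a potential for best response dynamics in continuous time. To our knowledge, the use of the model gap for Problem \eqref{prob}, with the resulting proof of Theorem \ref{thm:contract}, is new.

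\section{Algorithm Components}\label{sec:components}
We need a standard change of variables and a family of upper bounds on the duality gap.

\subsection{Rescaling}
Put
\begin{align*}
    z = (\sqrt{\mu_x}\,x,\ \sqrt{\mu_y}\,y), \qquad F(z) = g(x)+h(y), \qquad
    B = \frac{1}{\sqrt{\mu_x\mu_y}}\begin{bmatrix} 0 & A \\ -A^\top & 0\end{bmatrix}.
\end{align*}
The function $F$ is $1$-strongly convex and $\kappa$-smooth, where $\kappa=\max\{\kappa_x,\kappa_y\}$. The matrix $B$ has norm $\lambda=\norm{A}/\sqrt{\mu_x\mu_y}$. It is skew-symmetric, so $\inner{v}{Bv}=0$ for every $v$. One query gives both
\begin{align*}
    \nabla F(z) = \left(\frac{\nabla g(x)}{\sqrt{\mu_x}}, \frac{\nabla h(y)}{\sqrt{\mu_y}}\right)
    \quad\text{and}\quad
    Bz = \left(\frac{Ay}{\sqrt{\mu_x}}, -\frac{A^\top x}{\sqrt{\mu_y}}\right),
\end{align*}
and \eqref{eq:kkt} becomes $\nabla F(z^*) + Bz^* = 0$.

\subsection{Lower Models and the Model Gap}
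\begin{definition}
A lower model with center $c$ is a function $m(u) = \frac12\norm{u-c}^2 + \mathrm{const}$ such that $m\le F$ everywhere. Its model gap is
\begin{align}\label{eq:gap}
    G_m(z) = \max_u \big\{ F(z) + \inner{z}{Bu} - m(u) \big\}.
\end{align}
\end{definition}

With $F(u)$ in place of $m(u)$, the right side of \eqref{eq:gap} is the duality gap $\max_{y'} f(x,y') - \min_{x'} f(x',y)$. Thus $G_m$ is an upper bound on the duality gap.

By \eqref{eq:basic}, every point $w$ supplies a lower model
\begin{align*}
    q_w(u) = F(w) + \inner{\nabla F(w)}{u-w} + \tfrac12\norm{u-w}^2,
\end{align*}
whose center is $w-\nabla F(w)$. A convex combination of lower models is a lower model, and its center is the same combination of the centers.

\begin{lemma}\label{lem:square}
If $m$ is a lower model with center $c$, then for all $z$ and $v$,
\begin{align*}
    G_m(z) = F(z) + \inner{z}{Bv} - m(v) + \tfrac12\norm{v-(c-Bz)}^2 .
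\end{align*}
\end{lemma}
\begin{proof}
The expression maximized in \eqref{eq:gap} is quadratic in $u$, with Hessian $-I$ and gradient $c-Bz-u$. Its value at $v$ is therefore its maximum minus $\frac12\norm{v-(c-Bz)}^2$.
\end{proof}

We call the maximizer $c-Bz$ the \emph{best response} to $z$ in the model $m$.

\section{Methodology}\label{sec:main}
We first present the algorithm in the rescaled variables and show that it contracts the model gap. We then return to Problem \eqref{prob} and count queries.

\subsection{Averaged Best Responses for the Rescaled Problem}
Line 4 of Algorithm \ref{algo} moves from $z_k$ toward its best response and reaches a trial point $w_k$. Line 5 averages the model at $w_k$ into the current model. Line 6 repeats the move from $z_k$, now toward the best response to $w_k$ in the new model.

\begin{algorithm}[ht]
\caption{Averaged Best Responses}\label{algo}
\begin{algorithmic}[1]
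\STATE \textbf{Input:} $F$, $B$, initial point $z_0$, constants $\kappa,\lambda$, number of iterations $K$.
\STATE \textbf{Initialize:} $\tau = 1/(1+\sqrt{\kappa+\lambda^2})$ and $c_0 = z_0-\nabla F(z_0)$.
\FOR{$k=0,\dots,K-1$}
\STATE $w_k = (1-\tau) z_k + \tau\,(c_k - Bz_k)$.
\STATE $c_{k+1} = (1-\tau) c_k + \tau\,(w_k - \nabla F(w_k))$.
\STATE $z_{k+1} = (1-\tau) z_k + \tau\,(c_{k+1} - Bw_k)$.
\ENDFOR
\STATE \textbf{Output:} $z_K$.
\end{algorithmic}
\end{algorithm}

By Lines 2 and 5, $c_k$ is the center of the lower model $m_k$ given by
\begin{align*}
    m_0 = q_{z_0}, \qquad m_{k+1} = (1-\tau)\, m_k + \tau\, q_{w_k}.
\end{align*}
The algorithm stores only the centers, so it uses no function values. Write $\Delta_k = G_{m_k}(z_k)$.

\begin{thm}\label{thm:contract}
Every iteration of Algorithm \ref{algo} satisfies $\Delta_{k+1} \le (1-\tau)\Delta_k$.
\end{thm}
\begin{proof}
Let $v = c_{k+1}-Bw_k$ and $d = z_{k+1}-w_k$. From these definitions and Lines 4 and 6,
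\begin{align*}
    z_{k+1} = (1-\tau)z_k + \tau v, \qquad v-(c_{k+1}-Bz_{k+1}) = Bd, \qquad v-(c_k-Bz_k) = d/\tau .
\end{align*}
Apply Lemma \ref{lem:square} to both $\Delta_{k+1}$ and $\Delta_k$ with this $v$. In $\Delta_{k+1}-(1-\tau)\Delta_k$, the bilinear terms sum to $\tau\inner{v}{Bv}=0$ and the model terms sum to $-\tau q_{w_k}(v)$. Hence
\begin{align}\label{eq:identity}
    \Delta_{k+1}-(1-\tau)\Delta_k
    = F(z_{k+1}) - (1-\tau)F(z_k) - \tau q_{w_k}(v) + \frac12\norm{Bd}^2 - \frac{1-\tau}{2\tau^2}\norm{d}^2 .
\end{align}
The tangent plane $\ell(u) = F(w_k)+\inner{\nabla F(w_k)}{u-w_k}$ satisfies $\ell\le q_{w_k}\le F$. So \eqref{eq:basic} gives
\begin{align}\label{eq:tangent}
    F(z_{k+1}) - \frac\kappa2\norm{d}^2 \le \ell(z_{k+1}) = (1-\tau)\ell(z_k) + \tau\ell(v) \le (1-\tau)F(z_k) + \tau q_{w_k}(v).
\end{align}
The right side of \eqref{eq:identity} is therefore at most $\frac12\big(\kappa+\lambda^2-\frac{1-\tau}{\tau^2}\big)\norm{d}^2$. This is nonpositive, because $\kappa+\lambda^2 = (1-\tau)^2/\tau^2$.
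\end{proof}

Testing the model gap at $z^*$ and at $z_0$ turns this into convergence of the iterates.

\begin{corollary}\label{cor:dist}
The output of Algorithm \ref{algo} obeys
\begin{align*}
    \norm{z_K-z^*}^2 \le 2\Delta_K \le (1-\tau)^K \norm{\nabla F(z_0)+Bz_0}^2 .
\end{align*}
\end{corollary}
\begin{proof}
Take $u=z^*$ in \eqref{eq:gap}. Since $m_K\le F$, $\inner{z^*}{Bz^*}=0$ and $Bz^*=-\nabla F(z^*)$, strong convexity gives
\begin{align}\label{eq:lower}
    \Delta_K \ge F(z_K) - F(z^*) + \inner{z_K-z^*}{Bz^*} \ge \tfrac12\norm{z_K-z^*}^2 .
\end{align}
Lemma \ref{lem:square} with $v=z_0$ gives $\Delta_0 = \frac12\norm{\nabla F(z_0)+Bz_0}^2$. Now apply Theorem \ref{thm:contract} $K$ times.
\end{proof}

\begin{remark}
Lemma \ref{lem:square} with $v=0$ shows that $G_m(z) = F(z)+\frac12\norm{Bz-c}^2 - m(0)$. Every model gap is thus $1$-strongly convex and $(\kappa+\lambda^2)$-smooth. The optimal factor $\sqrt{\kappa+\lambda^2}$ for Problem \eqref{prob} is the usual accelerated factor for minimizing such a function.
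\end{remark}

\subsection{Query Complexity for the Original Problem}
It remains to undo the rescaling.

\begin{thm}\label{thm:main}
Let $g$ be $L_x$-smooth and $\mu_x$-strongly convex, and let $h$ be $L_y$-smooth and $\mu_y$-strongly convex. For an initial point $(x_0,y_0)$, set
\begin{align*}
    R = \norm{x_0-x^*}+\norm{y_0-y^*}, \qquad
    C = (\kappa+\lambda)\sqrt{\frac{2\max\{\mu_x,\mu_y\}}{\min\{\mu_x,\mu_y\}}} .
\end{align*}
For $0<\eps\le R$, Algorithm \ref{algo} finds an $\eps$-saddle point of $f$ within
\begin{align}\label{eq:count}
    2\left\lceil 2\left(1+\sqrt{\kappa+\lambda^2}\right)\log\frac{CR}{\eps}\right\rceil
    = \cO\left(\left(\frac{\norm{A}}{\sqrt{\mu_x\mu_y}}+\sqrt{\kappa_x+\kappa_y}\right)\log\frac{CR}{\eps}\right)
\end{align}
queries to Oracle \eqref{eq:oracle}. In particular, when $L_x=L_y$, the bound \eqref{eq:target} of \cite{xie} holds.
\end{thm}
\begin{proof}
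Iteration $k$ queries the oracle at $z_k$ and $w_k$, and the query at $z_0$ also provides $c_0$. So $K$ iterations cost $2K$ queries. All updates are blockwise linear combinations, as required.

Since $\nabla F+B$ is $(\kappa+\lambda)$-Lipschitz and vanishes at $z^*$,
\begin{align*}
    \norm{\nabla F(z_0)+Bz_0} \le (\kappa+\lambda)\norm{z_0-z^*} \le (\kappa+\lambda)\sqrt{\max\{\mu_x,\mu_y\}}\;R .
\end{align*}
Corollary \ref{cor:dist} then yields
\begin{align*}
    \norm{x_K-x^*}+\norm{y_K-y^*} \le \sqrt{\frac{2}{\min\{\mu_x,\mu_y\}}}\,\norm{z_K-z^*} \le CR\,e^{-\tau K/2}.
\end{align*}
This is at most $\eps$ once $K\ge\frac2\tau\log\frac{CR}{\eps}$, which proves \eqref{eq:count}.

Finally, both $\kappa_x\kappa_y$ and $\kappa_x+\kappa_y$ are at least $\kappa$, so
\begin{align*}
    \sqrt{\kappa+\lambda^2} \le \lambda+\sqrt\kappa \le \lambda+\sqrt[4]{\kappa_x\kappa_y(\kappa_x+\kappa_y)} .
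\end{align*}
If $L_x=L_y$, then $\mu_x/\mu_y=\kappa_y/\kappa_x$, and so $C\le(\kappa+\lambda)\sqrt{2\kappa}$. Hence $\log C$ is among the factors hidden in \eqref{eq:target}. That bound suppresses the initial distance $R$ inside the logarithm, as in \cite{xie}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
The query bound of Xie, Han and Zhang, in its optimal form, follows from the identity \eqref{eq:identity} and the estimate \eqref{eq:tangent}. The argument treats balanced and unbalanced problems together, and it also bounds the duality gap of the last iterate. The exact cancellation in \eqref{eq:identity} relies on the coupling being bilinear. We do not know whether a model gap gives an equally short proof for nonlinear coupling.

\appendix
\section{Averaged Best Responses for Constrained Cases}
The analysis in \cite{xie} is unconstrained, but our proof also covers nonempty closed convex constraint sets for $x$ and $y$, provided one can project onto them. Let $\cZ$ be their rescaled product, let $\Pi$ be the projection onto $\cZ$, and let $z_0\in\cZ$. Restrict the maximum in \eqref{eq:gap} to $u\in\cZ$, so that the best response becomes $\Pi(c-Bz)$. Use this response in Lines 4 and 6. Then all $z_k$ and $w_k$ lie in $\cZ$.

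\begin{thm}
With these changes, Theorem \ref{thm:contract} and Corollary \ref{cor:dist} hold, where $z^*$ is now the constrained saddle point.
\end{thm}
\begin{proof}
Let $v=\Pi(c_{k+1}-Bw_k)$ and $d=z_{k+1}-w_k$, so that $v-\Pi(c_k-Bz_k)=d/\tau$. At any point of $\cZ$, a $1$-strongly concave function lies below its maximum over $\cZ$ by at least half the squared distance to the maximizer. For $u\mapsto\inner{z_k}{Bu}-m_k(u)$, this gives
\begin{align*}
    \Delta_k \ge F(z_k)+\inner{z_k}{Bv}-m_k(v)+\frac{1}{2\tau^2}\norm{d}^2 .
\end{align*}
For $u\mapsto\inner{w_k}{Bu}-m_{k+1}(u)$, whose maximizer is $v$, it gives
\begin{align*}
    \Delta_{k+1} &\le F(z_{k+1})+\inner{z_{k+1}}{Bv}-m_{k+1}(v)+\max_{u\in\cZ}\left\{\inner{d}{B(u-v)}-\tfrac12\norm{u-v}^2\right\}\\
    &\le F(z_{k+1})+\inner{z_{k+1}}{Bv}-m_{k+1}(v)+\tfrac12\norm{Bd}^2 .
\end{align*}
So \eqref{eq:identity} holds with $\le$ in place of equality, and the rest of the proof of Theorem \ref{thm:contract} is unchanged. Inequality \eqref{eq:lower} follows from strong convexity and the optimality condition $\inner{\nabla F(z^*)+Bz^*}{z_K-z^*}\ge0$. Finally, restricting the maximum to $\cZ$ cannot increase $\Delta_0$.
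\end{proof}

\end{document}
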